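# A Sharp Threshold and Exponential Lower Bounds for Random Selection Problems with Balanced Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the balanced regret approach of Goerigk and Hartisch, an adversary raises $\Gamma$ item costs and picks a competing solution, and the decision maker then raises $\Gamma'$ costs in return. For $\Gamma'=n$, the worst-case solution is optimal and has regret zero. We ask how far $\Gamma'$ can be lowered, and what it costs to prove optimality beyond that point. We answer both questions for selecting $n/2$ out of $n$ items whose costs and deviations are independent and uniform in $[0,1]$, with $\Gamma/n\to\gamma>0$. Almost surely, the regret vanishes at a critical budget $\Gamma^*=\tau(\gamma)n+o(n)$, where $\tau(\gamma)\approx0.1075$ for $\gamma\ge1/4$. We then bound the number of scenarios needed by scenario generation, and the number of leaves needed by branch-and-bound on the known compact formulation, however scenarios and disjunctions on the selection variables are chosen. For $\gamma>1/4$, both numbers are $\exp(\Theta(\Gamma^*-\Gamma')+o(n))$ below the threshold. For $\gamma<1/4$, they are $\exp(\Theta(n))$ as soon as the regret is positive.

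## 1 Introduction

### 1.1 Motivation

Min-max regret measures a decision against a competitor who knows the future. Balanced regret, introduced by Goerigk and Hartisch [GH21], exposes this competitor to cost increases as well. A balancing budget $\Gamma'$ controls how many. The choice $\Gamma'=0$ gives classic regret under budgeted uncertainty [BS03]. For $\Gamma'=n$, it is optimal to minimize worst-case costs, and the regret is zero [GH21, Theorem 7].

For the selection problem, [GH21] prove NP-hardness and give a polynomial-time test for zero regret. Their two most successful solution methods are an iterative method that generates scenarios, following [ZZ13], and a compact mixed-integer program. Experiments on random instances show two effects that these results do not explain. First, the regret usually vanishes for budgets far below $n$. Second, the iterative method still solves instances with zero regret at sizes where it solves none with positive regret.

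In this paper we study both effects. We locate the budget at which the regret vanishes. We also show that the failure of the iterative method cannot be repaired by a better choice of scenarios, because no small set of scenarios proves optimality.

Finding the strongest scenario set of a given size was studied for discrete uncertainty by Goerigk and Kurtz [GK22], who show that it is NP-hard. Lower bounds for branch-and-bound on random instances go back to Chvátal [Chv80]. For general disjunctions, such bounds are known for specially constructed programs [DT20, DDM21b, DS21, GP23], including randomly perturbed cross-polytopes [DDM21b]. In contrast, random binary packing programs with a fixed number of constraints have trees of polynomial size with good probability [DDM21a].

Our lower bounds use the idea, studied by Mastin, Jaillet and Chin [MJC15], that a decision maker can reduce regret by randomizing. A standard concentration argument turns such a reduction into a lower bound. The main work is to find suitable randomizations, in particular near the threshold, where the regret is small.

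### 1.2 Formal Problem Definition

Let $n$ be even and let
$$\mathcal X=\Big\{x\in\{0,1\}^n:\sum_i x_i=n/2\Big\},\qquad \Delta(\Gamma)=\Big\{\delta\in\{0,1\}^n:\sum_i\delta_i\le\Gamma\Big\}.$$
We identify binary vectors with sets of items, and write $P=\operatorname{conv}\mathcal X$ and $[t]_+=\max\{t,0\}$. Item $i$ has base cost $c_i\in[0,1]$, deviation $d_i\in[0,1]$ and worst-case cost $u_i=c_i+d_i$.

A *scenario* is a pair $(y,\delta)\in\mathcal X\times\Delta(\Gamma)$. We set
$$f(x;y,\delta)=\min_{\epsilon\in\Delta(\Gamma')}\sum_i(c_i+d_i\delta_i+d_i\epsilon_i)(x_i-y_i),$$
$$\mathrm{BR}(x)=\max_{(y,\delta)}f(x;y,\delta),\qquad \mathrm{OPT}=\min_{x\in\mathcal X}\mathrm{BR}(x).$$
The choice $y=x$ shows that $\mathrm{OPT}\ge0$. If $y_i=\delta_i=1$, then resetting $\delta_i$ to zero does not decrease $f$ for any $x$. We therefore require $y_i+\delta_i\le1$ in every scenario. The *worst-case solution* $x^*$ consists of the $n/2$ items with smallest $u_i$, where ties are broken in favor of smaller $c_i$.

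For $v\le \mathrm{OPT}$, we measure the effort of proving the lower bound $v$ in two ways.

- $K(v)$ is the smallest size of a scenario set $\Xi'$ with $\min_{x\in\mathcal X}\max_{(y,\delta)\in\Xi'}f(x;y,\delta)\ge v$.
- $B(v)$ is the smallest number of leaves in a branch-and-bound tree for the compact formulation of [GH21] (recalled in Section 2.2) such that the linear relaxation at each leaf is infeasible or has value at least $v$. A node may be split by arbitrary linear inequalities in $x$, as long as no point of $\mathcal X$ is lost.

We write $K=K(\mathrm{OPT})$ and $B=B(\mathrm{OPT})$. Both are at most $2^n$. The iterative method cannot stop before it holds $K$ scenarios, whichever scenarios it starts with or adds.

As an example, take the items in Table 1.

*Table 1: Item costs in the example.*

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c_i$ | 0.8 | 0.8 | 0 | 0 |
| $d_i$ | 0 | 0 | 1 | 1 |

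The solution $x^*=\{1,2\}$ has regret zero for $\Gamma'=2$. For $\Gamma'=1$ and $\Gamma\in\{1,2\}$, its regret is $0.6$, while $\{1,3\}$ attains $\mathrm{OPT}=0.2$. If $\Gamma=2$, the scenario $(\{1,2\},\{3,4\})$ gives value at least $0.2$ to every solution except $x^*$, and $K=2$. If $\Gamma=1$, the solutions $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{3,4\}$ all need different scenarios, and $K=4$. A weaker adversary can thus make optimality harder to prove.

We call a sequence of instances *equidistributed* if every convex set $C\subseteq[0,1]^2$ contains $n\cdot\operatorname{area}(C)+o(n)$ of the points $(c_i,d_i)$, uniformly in $C$. Independent uniform points have this property almost surely. This follows from the law of large numbers for the cells of an $M\times M$ grid, since the boundary of $C$ meets only $O(M)$ cells. By the same subdivision, sums of bounded Lipschitz functions over the items in $C$ equal $n$ times the corresponding integrals, up to $o(n)$.

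**Standing assumption.** The instances are equidistributed, $\Gamma/n\to\gamma\in(0,1]$, and $n$ is sufficiently large. All statements hold uniformly in $\Gamma'\in\{0,\dots,n\}$. Constants depend only on $\gamma$ unless stated otherwise. We write $\Theta(A)+o(n)$ for a quantity between $C_1A-o(n)$ and $C_2A+o(n)$, with constants $C_1,C_2>0$.

The paper proceeds as follows. Section 2 collects properties of the objective and relates $K$ and $B$ to fractional solutions. In Section 3, we determine the critical budget $\Gamma^*$ and show that the optimal value is $\Theta(D^2/n)+o(n)$, where $D=[\Gamma^*-\Gamma']_+$ (Theorem 9). In Section 4, we show that $\ln K$ and $\ln B$ are $\Theta(n)$ for $\gamma<1/4$ and $\Theta(D)+o(n)$ for $\gamma>1/4$ (Theorem 15). Section 5 compares these results with the experiments of [GH21], and Section 6 concludes.

## 2 Problem Properties and Solution Methods

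### 2.1 Problem Properties

We start from the dualization in [GH21]. For $z\in P$ and $s\in[0,1]$, let
$$F_s(z;y,\delta)=\sum_i\Big(c_i(z_i-y_i)+d_i\delta_iz_i-[d_i-s]_+\,y_i(1-z_i)\Big).$$
The balancing stage subtracts the $\Gamma'$ largest deviations in $y\setminus x$. Their sum is $\min_{s\ge0}\big(\Gamma's+\sum_{i\in y\setminus x}[d_i-s]_+\big)$, and this minimum is attained in $\mathcal S=\{0,d_1,\dots,d_n\}$. Hence, for $x\in\mathcal X$,
$$f(x;y,\delta)=\max_{s\in[0,1]}\big(F_s(x;y,\delta)-\Gamma's\big)=\max_{s\in\mathcal S}\big(F_s(x;y,\delta)-\Gamma's\big).\tag{1}$$
Define
$$R_s(z)=\max_{(y,\delta)}F_s(z;y,\delta),\qquad \varphi(z)=\max_{s\in[0,1]}\big(R_s(z)-\Gamma's\big).$$
Then $\varphi=\mathrm{BR}$ on $\mathcal X$. Both $R_s$ and $\varphi$ are convex in $z$, and $R_s$ is continuous and non-decreasing in $s$. The coefficient of $z_i$ in $F_s$ lies in $[0,2]$, and $\sum_i z_i$ is constant on $P$. Subtracting $1$ from each coefficient therefore shows that
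$$|R_s(z)-R_s(z')|\le\|z-z'\|_1\quad\text{and}\quad|\varphi(z)-\varphi(z')|\le\|z-z'\|_1.\tag{2}$$

Given $s$, $\kappa\in\mathbb R$ and $\pi\ge0$, we write $a_i=\max\{c_i,u_i-\pi\}$, $b_i=\max\{c_i,u_i-s\}$ and
$$\psi_i(z_i)=\max\big\{(c_i-\kappa)z_i,\ (u_i-\kappa)z_i-\pi,\ (\kappa-b_i)(1-z_i)\big\}.$$
For an arbitrary point $q=(c,d)$ of the unit square, we define $u$, $a$, $b$ and $\psi_q$ in the same way.

**Lemma 1.** *For every $z\in P$, we have $R_s(z)=\min_{\kappa\in\mathbb R,\,\pi\ge0}\big(\Gamma\pi+\sum_i\psi_i(z_i)\big)$.*

*Proof.* The constraints $\sum_i y_i=n/2$, $\sum_i\delta_i\le\Gamma$ and $y_i+\delta_i\le1$ are totally unimodular [GH21, Lemma 10], so linear programming duality applies. We relax the first two by adding $\kappa\sum_i(y_i-z_i)+\pi(\Gamma-\sum_i\delta_i)$ to $F_s$. The problem then decomposes by items. The choices $(y_i,\delta_i)=(0,0),(0,1),(1,0)$ give the three terms of $\psi_i$. ∎

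For $x\in\mathcal X$, this becomes
$$R_s(x)=\min_{\kappa\in[0,2],\,\pi\in[0,1]}\Big(\Gamma\pi+\sum_{i\in x}[a_i-\kappa]_++\sum_{i\notin x}[\kappa-b_i]_+\Big),\tag{3}$$
since moving $\kappa$ and $\pi$ into these ranges cannot increase the objective. For each pair $(x,s)$ we fix a minimizer $(\kappa,\pi)$ and call it the *prices* of $(x,s)$.

Formula (3) also yields the dominance property of [GH21, Lemma 11]. If $i\in x$, $j\notin x$, $c_j\le c_i$ and $u_j\le u_i$, then $a_j\le a_i$ and $b_j\le b_i$. Replacing $i$ by $j$ thus does not increase $\mathrm{BR}$.

**Lemma 2.** *Let $x\in\mathcal X$ satisfy $R_s(x)\ge2\nu$, and let $(\kappa,\pi)$ be the prices of $(x,s)$. Then at least $\min\{\nu,\Gamma\}$ items $i\in x$ have $u_i\ge\kappa+\pi$ and $d_i\ge\pi$. At least $\nu$ items $j\notin x$ have $c_j\le\kappa$ and $u_j\le\kappa+s$.*

*Proof.* Let $(y,\delta)$ attain $R_s(x)$. As $F_s(x;y,\delta)\le2|x\setminus y|$, we have $|x\setminus y|=|y\setminus x|\ge\nu$. By complementary slackness, each choice $(y_i,\delta_i)$ attains the maximum in $\psi_i(x_i)\ge0$, and $\pi>0$ implies $\sum_i\delta_i=\Gamma$.

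For $j\in y\setminus x$, this gives $\kappa\ge b_j$, which is the second claim. If $\pi=0$, every $i\in x\setminus y$ has $u_i\ge\kappa$. If $\pi>0$, each of the $\Gamma$ items with $\delta_i=1$ lies in $x$, because its term would otherwise be $-\pi<0$. Such an item satisfies $u_i-\kappa-\pi\ge\max\{c_i-\kappa,0\}$. The first claim follows in both cases. ∎

The next lemma bounds what is gained by randomizing between similar items. For $s$ and prices $(\kappa,\pi)$, let
$$h_s(q)=\min\big\{u-\pi-\kappa,\ d-\pi,\ \pi+[\kappa-b]_+\big\}.$$
Distances between points $(c,d)$ are measured in the maximum norm. With respect to this norm, $h_s$ is 2-Lipschitz.

**Lemma 3.** *Let $x\in\mathcal X$. Let $I\subseteq x$ and $J$, disjoint from $x$, consist of $t$ items each, all within distance $\eta$ of a point $q$. Obtain $z\in P$ from $x$ by setting the coordinates in $I\cup J$ to $1/2$. Then, for every $s$ and with the prices of $(x,s)$,*
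$$R_s(z)\le R_s(x)-t\,[h_s(q)]_++8\eta t.$$

*Proof.* The quantity $\psi_q(0)+\psi_q(1)-2\psi_q(1/2)$ is non-negative by convexity. It is also at least $h_s(q)$, because
$$\psi_q(0)+\psi_q(1)\ge[\kappa-b]_++u-\pi-\kappa,\qquad 2\psi_q(1/2)=\max\{c-\kappa,\ u-\kappa-2\pi,\ \kappa-b\}.$$
Now bound $R_s(z)$ by Lemma 1, using the prices of $(x,s)$. The difference between this bound and $R_s(x)$ involves $4t$ values of functions $\psi_i$. Each is within $2\eta$ of the corresponding value of $\psi_q$. ∎

### 2.2 Solution Methods

The compact formulation of [GH21] has one copy of the dual problem from Lemma 1 for each $s\in\mathcal S$. With $x$ relaxed to $z\in P$, its objective value is
$$\max_{s\in\mathcal S}\big(R_s(z)-\Gamma's\big).\tag{4}$$
This value lies between $R_0(z)$ and $\varphi(z)$. We can therefore treat both solution methods together.

**Lemma 4.** *Let $z\in P$ have at most $N$ fractional coordinates, and let $\rho>0$ and $v\le\mathrm{OPT}$. Suppose that $\varphi(z')<v$ for every $z'\in P$ that agrees with $z$ on its integral coordinates and satisfies $\|z'-z\|_1\le\rho N$. Then*
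$$K(v),\,B(v)\ \ge\ e^{2\rho^2N}/(n+1)^2.$$

*Proof.* The leaves of a tree cover $\mathcal X$ by $B(v)$ convex subsets of $P$ on which $\varphi\ge v$. By (1), a scenario set gives such a cover with at most $(n+1)K(v)$ members, namely the sets $\{z'\in P:F_s(z';y,\delta)-\Gamma's\ge v\}$ for $(y,\delta)\in\Xi'$ and $s\in\mathcal S$.

Draw $x\in\{0,1\}^n$ with independent coordinates and mean $z$. If a sum of independent Bernoulli variables has an integer mean, then this mean is a most likely value [Dar64]. Hence $\Pr(x\in\mathcal X)\ge1/(n+1)$.

Let $C$ be a member of the cover with positive probability, and let $z'=\mathbb E[x\mid x\in C]$. Then $z'\in C$, and $z'$ agrees with $z$ on its integral coordinates. It follows that $\|z'-z\|_1>\rho N$. The variable $Y=\sum_i\operatorname{sign}(z'_i-z_i)(x_i-z_i)$ has conditional mean $\|z'-z\|_1$. Jensen's inequality and Hoeffding's bound $\mathbb E e^{\lambda Y}\le e^{\lambda^2N/8}$ [Hoe63] give
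$$\Pr(x\in C)\,e^{4\rho^2N}\le\mathbb E\,e^{4\rho Y}\le e^{2\rho^2N}.$$
The cover thus has at least $e^{2\rho^2N}/(n+1)$ members. ∎

Taking $N=n$ and $\rho=\zeta>0$, and using (2), we obtain
$$\min_{z\in P}\varphi(z)\le\mathrm{OPT}-3\zeta n\quad\Longrightarrow\quad K(\mathrm{OPT}-\zeta n),\ B(\mathrm{OPT}-\zeta n)\ge \frac{e^{2\zeta^2n}}{(n+1)^2}.\tag{5}$$

## 3 The Critical Balancing Budget

### 3.1 Solutions Close to the Worst-Case Solution

Let $m=\max_{i\in x^*}u_i$ and $w_i=|u_i-m|$. Equidistribution gives $m=1+o(1)$. It also shows that any interval of length $\omega$ contains at most $\omega n+o(n)$ of the values $u_i$. For $x\in\mathcal X$ and $z\in P$, let
$$k(x)=|x\setminus x^*|,\qquad E(z)=\sum_iu_i(z_i-x_i^*)=\sum_iw_i|z_i-x^*_i|.$$
Thus $k$ counts exchanged items, and $E$ is the excess in worst-case cost. We fix $s_0=1/100$.

**Lemma 5.** *Let $x\in\mathcal X$ and $k=k(x)$.*

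1. *$E(x)\ge k^2/n-o(n)$.*
2. *$\mathrm{BR}(x)\ge\gamma E(x)$. If $k\le\Gamma$, then $\mathrm{BR}(x)\ge E(x)$.*
3. *If $k\le n/100$ and $s\le s_0$, then $R_s(x)\le E(x)+sn/30$. Moreover, $R_s(x^*)\le sn/2$ for all $s$.*

*Proof.* Among the $2k$ items on which $x$ and $x^*$ differ, at least $2k-2\omega n-o(n)$ have $w_i>\omega$. Integrating over $\omega\in[0,k/n]$ gives the first claim.

For the second claim, assume $k\ge1$ and pair the items of $x\setminus x^*$ with those of $x^*\setminus x$. The adversary reverses the $\min\{k,\Gamma\}$ exchanges with the largest differences in $u$ and raises the costs of the removed items. This yields at least $\min\{1,\Gamma/k\}E(x)$, and $\Gamma/k\ge2\Gamma/n\ge\gamma$.

For the third claim, set $\kappa=m$ and $\pi=0$ in (3). As $b_i\ge u_i-s$, we get
$$R_s(x)\le E(x)+sk+\sum_{i\notin x^*}[s-w_i]_+.$$
The last sum is at most $s(sn+o(n))$, and also at most $sn/2$. ∎

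We define the *critical budget* and the *deficit* by
$$\Gamma^*=\sup_{0<s\le1}\frac{R_s(x^*)}{s},\qquad D=[\Gamma^*-\Gamma']_+.$$
With integrals taken over the indicated parts of the unit square, let
$$G(s)=\min_{\kappa\in[0,2],\,\pi\in[0,1]}\Big(\gamma\pi+\int_{u<1}[a-\kappa]_++\int_{u>1}[\kappa-b]_+\Big),\qquad\tau(\gamma)=\sup_{0<s\le1}\frac{G(s)}s.\tag{6}$$

**Lemma 6.** *We have $\Gamma^*=\tau(\gamma)n+o(n)$, $\tau(\gamma)\ge1/24$ and $G(s_0)>0$. The supremum defining $\Gamma^*$ is attained in $[s_0,1]$.*

*Proof.* The set $x^*$ differs from $\{i:u_i<1\}$ in $o(n)$ items, and the integrands in (6) are uniformly Lipschitz. By (3), it follows that $R_s(x^*)=nG(s)+o(n)$, uniformly in $s$.

For $s=1$ we have $b=c\le a$. The two integrals then sum to at least $((1-\kappa)^3+\kappa^3)/6\ge1/24$ if $\kappa\le1$, and to at least $1/6$ otherwise. Hence $G(1)\ge1/24$. For $s\le s_0$, Lemma 5 gives $R_s(x^*)/s\le n/30$ and $G(s)/s\le1/30$. Both suprema are therefore attained in $[s_0,1]$, where the quotients converge uniformly.

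Finally, for $s=s_0$, the first integral is positive if $\kappa<1$ and the second is positive if $\kappa\ge1$. ∎

In particular, $n/25\le\Gamma^*\le n/2$, and
$$s_0D\le\mathrm{BR}(x^*)\le D.\tag{7}$$
If $D\le n/150$, then $\Gamma'\ge n/30$. Lemma 5 thus gives
$$R_s(x)-\Gamma's\le E(x)\qquad\text{if } D\le n/150,\quad k(x)\le n/100,\quad s\le s_0.\tag{8}$$
To treat $s\ge s_0$, we fix the constant $\beta=\min\{G(s_0)/12,\ \gamma/3\}<1/100$.

**Lemma 7.** *If $k(x)\le\beta n$ and $s\ge s_0$, then the prices of $(x,s)$ satisfy $\kappa+\pi\le1-\beta$ and $\kappa\ge1-s+\beta$.*

*Proof.* By (2) and monotonicity in $s$, we have $R_s(x)\ge nG(s_0)-2\beta n-o(n)\ge6\beta n$. By Lemma 2, at least $3\beta n-o(n)$ items in $x$ have $u_i\ge\kappa+\pi$, and at least $3\beta n$ items outside $x$ have $u_j\le\kappa+s$.

On the other hand, at most $k(x)+\beta n+o(n)\le2\beta n+o(n)$ items in $x$ have $u_i>1-\beta$. The same bound holds for the items outside $x$ with $u_j<1+\beta$. Both inequalities follow. ∎

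**Lemma 8.** *For each integer $0\le k\le\beta^2n/512$, there is a solution $x^k\in\mathcal X$ with $k(x^k)=k$, $E(x^k)=O(k^2/n)+o(n)$ and*
$$R_s(x^k)\le R_s(x^*)-\beta k/2\qquad\text{for all } s\ge s_0.$$

*Proof.* Let $\eta=\beta/8$ and $\xi=|m-1|$. If $\xi+\omega\le\eta/2$, each of the regions
$$\{d\le\eta,\ 1-\xi-\omega\le u<1-\xi\}\quad\text{and}\quad\{c\le\eta,\ 1+\xi<u\le1+\xi+\omega\}$$
has area at least $\omega\eta/2$ in the unit square. For a suitable $\omega=2k/(\eta n)+o(1)\le\eta/4+o(1)$, both contain at least $k$ items. The items in the first region belong to $x^*$, and those in the second do not. Exchanging $k$ such pairs gives a solution $x^k$ with $E(x^k)\le2k(\xi+\omega)$, as required.

Let $i$ be a removed item and $j$ an added item, and use the prices of $(x^*,s)$ in (3). By Lemma 7,
$$a_i,b_i\ge c_i\ge1-2\eta\ge\kappa,\qquad a_j\le1+\eta,\qquad b_j\le1+\eta-s\le\kappa-\beta+\eta.$$
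Each exchange thus changes the objective in (3) by at most
$$-(1-2\eta-\kappa)+(1+\eta-\kappa)-(\beta-\eta)=-\beta/2.\qquad∎$$

### 3.2 The Threshold

We can now show that the budget $\Gamma'=n$ in [GH21, Theorem 7] can be lowered to $\tau(\gamma)n+o(n)$ on our instances, and no further.

**Theorem 9.** *Consider equidistributed instances with $\Gamma/n\to\gamma\in(0,1]$. Then $\Gamma^*=\tau(\gamma)n+o(n)$, and the following hold for large $n$.*

1. *$\mathrm{OPT}=0$ if and only if $\Gamma'\ge\Gamma^*$. In this case, $x^*$ is optimal.*
2. *For each fixed $\varepsilon>0$, if $\Gamma'\le\Gamma^*-\varepsilon n$, then no solution of minimum worst-case cost is optimal.*
3. *$\mathrm{OPT}=\Theta(D^2/n)+o(n)$.*

*Proof.* By dominance and our tie-breaking rule, $x^*$ minimizes $\mathrm{BR}$ among the solutions with $E(x)=0$. By Lemma 5, all other solutions have positive regret. The first claim now follows from (7).

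For the second claim, it suffices to improve on $x^*$. Take $x^k$ with $k=\lfloor\lambda n\rfloor$, where $\lambda>0$ is fixed and so small that $E(x^k)<s_0\varepsilon n/6$. For $s\ge s_0$, Lemma 8 gives $R_s(x^k)-\Gamma's\le\mathrm{BR}(x^*)-\beta k/2$. For $s\le s_0$, Lemma 5 and $\Gamma^*\ge n/25$ give
$$R_s(x^k)-\Gamma's\le E(x^k)+s_0[n/30-\Gamma']_+\le E(x^k)+\tfrac56s_0D<s_0D\le\mathrm{BR}(x^*).$$

For the lower bound in the third claim, let $x$ be optimal. By (2) and (7),
$$\mathrm{OPT}\ge s_0D-2k(x).\tag{9}$$
If $k(x)\le s_0D/4$, this is at least $s_0D/2=\Omega(D^2/n)$. Otherwise, Lemma 5 gives $\mathrm{OPT}\ge\gamma s_0^2D^2/(16n)-o(n)$.

For the upper bound, suppose first that $D/n$ is below a small constant, and take $k=\lceil2D/\beta\rceil$. By Lemma 8 and (7), we have $R_s(x^k)-\Gamma's\le0$ for $s\ge s_0$. Together with (8), this gives $\mathrm{OPT}\le E(x^k)=O(D^2/n)+o(n)$. If $D/n$ exceeds that constant, then $\mathrm{OPT}\le D=O(D^2/n)$. ∎

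**Lemma 10.** *The function $\tau$ is non-decreasing, and $\tau(1/5)>0.104$. For $\gamma\ge1/4$,*
$$\tau(\gamma)=\max_{0\le r<1}\frac{1+r^3-2\big((1+r^2)/2\big)^{3/2}}{3(1-r)}.$$

*Proof.* Monotonicity is immediate from (6). Let $r=1-s$. We have $\operatorname{area}\{u\le t\}=t^2/2$ for $t\in[0,1]$, and $\operatorname{area}\{u>1,\ b\le t\}=(t^2-r^2)/2$ for $t\in[r,1]$.

Suppose that $U=\{t_1\le u<1\}$ and $V=\{u>1,\ b\le t_2\}$ have the same area, which is at most $\gamma$. Restrict the integrals in (6) to $U$ and $V$, and use $a\ge u-\pi$. This gives
$$G(s)\ge\int_Uu-\int_Vb=\frac{1-t_1^3-t_2^3+r^3}{3}.$$
For $\gamma=1/5$, the choice $r=1/5$, $t_1^2=0.6$, $t_2^2=0.44$ yields $G(4/5)>0.0837$. Hence $\tau(1/5)>0.104$.

For $\gamma\ge1/4$, take $t_1=t_2=\sqrt{(1+r^2)/2}$, so that both areas are $(1-r^2)/4$. The bound is then attained in (6) by $\kappa=t_1$ and $\pi=0$. ∎

Numerically, the maximum is about $0.1075$, attained near $r=0.21$.

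## 4 The Cost of Proving Optimality

### 4.1 Lower Bounds

We first consider instances with large regret. We have no explicit description of their optimal solutions. Instead, we use dominance to show that the boundary of an optimal solution in the unit square must cross a region where randomizing pays off.

**Lemma 11.** *For every $\varepsilon\in(0,1]$ there is $\zeta=\zeta(\varepsilon,\gamma)>0$ such that, for large $n$, $\mathrm{OPT}\ge\varepsilon n$ implies $\min_{z\in P}\varphi(z)\le\mathrm{OPT}-\zeta n$.*

*Proof.* Choose an optimal solution $x$ with smallest $E(x)$. By dominance, if $i\in x$, $c_j<c_i$ and $u_j<u_i$, then $j\in x$. Call $s$ *active* if $s\ge\varepsilon$ and $R_s(x)\ge\varepsilon n/2$. Let $\alpha=\min\{\varepsilon/4,\gamma\}/100$.

*Step 1: Two points on opposite sides.* Fix an active $s$, and let $(\kappa,\pi)$ be the prices of $(x,s)$. We construct $q^1,q^0\in[\alpha,1-\alpha]^2$ such that

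- all items within distance $\alpha/2$ of $q^1$ are in $x$,
- no item within distance $\alpha/2$ of $q^0$ is in $x$, and
- $h_s\ge\alpha$ on the segment from $q^1$ to $q^0$.

Lemma 2 provides two sets of at least $100\alpha n-o(n)$ items. From each set, discard the items outside $[10\alpha,1-10\alpha]^2$, and those for which one of the two stated inequalities has slack less than $10\alpha$. This removes at most $60\alpha n+o(n)$ items per set. We are left with items $i\in x$ and $j\notin x$ in $[10\alpha,1-10\alpha]^2$ such that
$$u_i\ge\kappa+\pi+10\alpha,\quad d_i\ge\pi+10\alpha,\quad c_j\le\kappa-10\alpha,\quad u_j\le\kappa+s-10\alpha.$$
We distinguish two cases.

1. *The price $\pi$ is at least $\alpha$.* Take $q^1=(c_i-\alpha,d_i-\alpha)$ and $q^0=(1-\alpha,1-\alpha)$. Both coordinates increase along the segment, so $h_s\ge\alpha$ on it. The items near $q^1$ dominate $i$ and hence are in $x$. The items near $q^0$ are dominated by all items in $[0,1-2\alpha]^2$. There are more than $n/2$ of these, so no item near $q^0$ is in $x$.

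2. *The price $\pi$ is less than $\alpha$.* Then $h_s\ge\alpha$ on the convex set
$$\{\kappa+2\alpha\le u\le\kappa+s-\alpha,\ c\le\kappa-\alpha\}.$$
We specify $q^1$ and $q^0$ through their values of $c$ and $u$:
$$c^1=\min\{c_i-2\alpha,\ \kappa-5\alpha\},\qquad u^1=\kappa+5\alpha,$$
$$c^0=\min\{1-2\alpha,\ \kappa-5\alpha\},\qquad u^0=\max\{u_j,\kappa\}+5\alpha.$$
Both points lie in the convex set, since $s\ge10\alpha$. As $c^1\le c_i-2\alpha$ and $u^1\le u_i-5\alpha$, the items near $q^1$ are in $x$. As $c^0\ge c_j+5\alpha$ and $u^0\ge u_j+5\alpha$, the items near $q^0$ are not.

   It remains to check that both points lie in $[\alpha,1-\alpha]^2$. The choice of $i$ and $j$ gives $20\alpha\le\kappa\le2-30\alpha$, so $c^1$ and $c^0$ are in range. The deviations $d^1=u^1-c^1$ and $d^0=u^0-c^0$ are at least $10\alpha$. They are at most $1-\alpha$, because $d^1\le\max\{d_i,10\alpha\}$ and $d^0\le\max\{d_j,\ \kappa+7\alpha-1,\ 10\alpha\}$.

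*Step 2: Points on the boundary.* Let
$$M=\lceil4/\alpha\rceil^2,\qquad\eta=\frac{\alpha\varepsilon}{128M},\qquad t=\lfloor\eta^2n/3\rfloor.$$
Call a point *mixed* if at least $t$ items in $x$ and at least $t$ items outside $x$ lie within distance $\eta$ of it. This notion does not depend on $s$.

Walk from $q^1$ to $q^0$ in steps of length at most $\eta/2$. At each stop, at least $2t$ items lie within distance $\eta/2$. Label the stop according to whether at least half of them are in $x$. The first and last labels differ, so two consecutive labels differ, and these two stops are mixed. For every active $s$, there is thus a mixed point $q$ with $h_s(q)\ge\alpha$.

Divide the unit square into $M$ equal cells, and pick one mixed point from each cell that has one. Call the resulting set $Q$. Since $h_s$ is 2-Lipschitz, every active $s$ has a point $q\in Q$ with $h_s(q)\ge\alpha/2$.

*Step 3: The fractional solution.* For $q\in Q$, let $z^q$ be a vector as in Lemma 3. Set
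$$\bar z=x+\frac1M\sum_{q\in Q}(z^q-x),\qquad\theta=\frac{\alpha t}{4Mn},\qquad z=(1-\theta)\bar z+\theta x^*.$$
Note that $8\eta t=\theta\varepsilon n/4$, $\theta\le\varepsilon/4$ and $\|z-\bar z\|_1\le\theta n$. By convexity and Lemma 3, $R_s(\bar z)\le R_s(x)+8\eta t$ for all $s$. For active $s$, this bound improves by $\alpha t/(2M)=2\theta n$. Hence $R_s(z)-\Gamma's$ is at most

- $\mathrm{OPT}+8\eta t-\theta n$ if $s$ is active, by (2);
- $(1-\theta)(\mathrm{OPT}+8\eta t)+\theta\varepsilon n/2$ if $s<\varepsilon$, by convexity and $R_s(x^*)\le sn/2$;
- $\varepsilon n/2+8\eta t+\theta n$ if $R_s(x)<\varepsilon n/2$, by (2).

As $\mathrm{OPT}\ge\varepsilon n$, each of these values is at most $\mathrm{OPT}-\theta\varepsilon n/4$. The claim follows, since $\theta$ tends to a positive constant. ∎

Near the threshold, Lemma 11 no longer applies. If $\gamma<1/4$, however, the decision maker can spread a small probability over so many items that a fixed scenario cannot attack enough of them.

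**Lemma 12.** *If $\gamma<1/4$, there are constants $\lambda,\zeta>0$ such that $D\le\lambda n$ implies $\min_{z\in P}\varphi(z)\le-\zeta n$.*

*Proof.* Let $\lambda\le1/300$ be a small positive constant. For $i\notin x^*$, set $z_i=\lambda/d_i$ if $d_i\ge\lambda$, and $z_i=0$ otherwise. Integrating over $\{u>1,\ d\ge\lambda\}$ gives
$$\sum_{i\notin x^*}z_i=\lambda(1-\lambda)n+o(n),\qquad\sum_{i\notin x^*}(c_i-m)z_i=-\frac{\lambda(1-\lambda^2)}4\,n+o(n).$$
To obtain $z\in P$, remove the same total mass from the items of $x^*$ with largest $u_i$. These items have $w_i\le2\lambda$, and $\|z-x^*\|_1\le2\lambda n$.

We apply Lemma 1 with $\kappa=m$ and $\pi=\lambda$. For $i\in x^*$, we have $\psi_i(z_i)\le(w_i+s)(1-z_i)$. For $i\notin x^*$, the second term of $\psi_i$ is at most the first, because $d_iz_i\le\lambda$. The third term exceeds the first by at most
$$(s-w_i)(1-z_i)+(d_i-w_i)z_i\le s+\lambda-w_i.$$
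Thus $\psi_i(z_i)\le(c_i-m)z_i+[s+\lambda-w_i]_+$. Summing over all items gives
$$\frac{R_s(z)}n\le\gamma\lambda-\frac{\lambda(1-\lambda^2)}4+(s+\lambda)^2+\lambda(2\lambda+s)+o(1)\le-\Big(\frac14-\gamma\Big)\lambda+4\lambda^2+s(s+3\lambda).$$
For $s\le s_0$, the last term is at most $s/50\le\Gamma's/n$.

Now let $k=\lceil10\lambda n/\beta\rceil$ and $z'=(z+x^k)/2$. For $s\le s_0$, convexity, (8) and Lemma 8 give
$$R_s(z')-\Gamma's\le-\tfrac12\big(\tfrac14-\gamma\big)\lambda n+O(\lambda^2n)+o(n).$$
For $s\ge s_0$, we use (2), (7) and Lemma 8 to get
$$R_s(z')-\Gamma's\le D+\tfrac12(2\lambda n-5\lambda n)\le-\lambda n/2.$$
The claim follows for sufficiently small $\lambda$. ∎

For larger $\gamma$, we randomize only over $\Theta(D)$ items whose worst-case costs are almost equal.

**Lemma 13.** *There are constants $\varepsilon_1,\zeta>0$ with the following property. For every fixed $\varepsilon>0$ and large $n$, if $\varepsilon n\le D\le\varepsilon_1n$, then $K,B\ge e^{\zeta D}$.*

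*Proof.* Let $x$ be optimal, $k=k(x)$ and $\eta=\beta/16$. Since $D\ge\varepsilon n$, the $o(n)$ terms are negligible compared to $D^2/n$. Theorem 9 gives $\mathrm{OPT}=O(D^2/n)$, and Lemma 5 then gives $k=O(D)$. For small $\varepsilon_1$, inequality (9) gives $k\ge s_0D/4$. Hence $k=\Theta(D)$, with constants independent of $\varepsilon$.

Decreasing $\varepsilon_1$ further, we may assume $D\le n/150$ and $k\le\min\{\Gamma,\eta^2n/50\}$. By Lemma 5, $k^2/(2n)\le E(x)\le\mathrm{OPT}$. Set
$$M=\lceil n/k\rceil,\qquad\omega=\frac{\eta}{4M}\le\frac{\beta k}{64n},\qquad t=\lfloor\omega\eta n/9\rfloor,\qquad\ell=\lfloor\beta t/8\rfloor.$$
Then $t=\Theta(D)$ and $\beta t/9\le\ell\le t\le k$. Pair the items of $x\setminus x^*$ with those of $x^*\setminus x$, and reverse the $\ell$ exchanges with the largest differences in $u$. The resulting solution $x'$ satisfies
$$E(x')\le\mathrm{OPT}-\frac{\ell k}{2n}<\mathrm{OPT}-2\omega t,\qquad R_s(x')\le R_s(x)+\beta t/4.\tag{10}$$

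The parallelogram $\{\eta/4\le c\le\eta/2,\ |u-1|\le\eta/4\}$ lies in the unit square, within distance $\eta$ of $q=(0,1)$. Cut it into $2M$ slices of width $\omega$ in $u$. Each slice contains at least $2t$ items.

The slices below $u=1$ contain $\eta^2n/16+o(n)$ items, and all but $k+o(n)$ of them are in $x'$. So some slice has a majority in $x'$. In the same way, some slice above $u=1$ has a majority outside $x'$. Two adjacent slices therefore contain a set $I$ of $t$ items in $x'$ and a set $J$ of $t$ items outside $x'$.

Obtain $z$ from $x'$ as in Lemma 3. Let $z'\in P$ agree with $z$ outside $I\cup J$ and satisfy $\|z'-z\|_1\le\beta t/8$. We show that $\varphi(z')<\mathrm{OPT}$.

1. *Let $s\ge s_0$.* For the prices of $(x',s)$, Lemma 7 gives $h_s(q)\ge\beta$. By Lemma 3, $R_s(z)\le R_s(x')-\beta t/2$. With (10) and (2), we obtain $R_s(z')-\Gamma's\le\mathrm{OPT}-\beta t/8$.

2. *Let $s\le s_0$.* The point $z'$ is a convex combination of solutions $x''\in\mathcal X$ that agree with $x'$ outside $I\cup J$. Each has $k(x'')\le2k\le n/100$. The values $u_i$ on $I\cup J$ differ by at most $2\omega$, so $E(x'')\le E(x')+2\omega t<\mathrm{OPT}$ by (10). By (8) and convexity, $R_s(z')-\Gamma's<\mathrm{OPT}$.

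Lemma 4 with $N=2t$ and $\rho=\beta/16$ completes the proof. ∎

### 4.2 A Matching Upper Bound

If $\gamma>1/4$, the spreading strategy of Lemma 12 fails. A few scenarios then rule out all solutions with large excess.

**Lemma 14.** *If $\gamma>1/4$, then $\ln K$ and $\ln B$ are at most $O(\sqrt{n\cdot\mathrm{OPT}})+o(n)$.*

*Proof.* Fix $\theta\in(0,1)$ with $(1+\theta)/4<\gamma$. For $i\notin x^*$, let $\chi_i=[m-c_i]_+/d_i\in[0,1]$, with $\chi_i=0$ if $d_i=0$. Then
$$\sum_{i\notin x^*}\chi_i=n\int_{u>1}\frac{1-c}{d}+o(n)=\frac n4+o(n),$$
since the summands are bounded and are Lipschitz outside an arbitrarily thin strip along $d=0$.

Set $\bar\delta_i=\theta+(1-\theta)\chi_i$ for $i\notin x^*$, and $\bar\delta_i=0$ otherwise. Then $\sum_i\bar\delta_i=(1+\theta)n/4+o(n)\le\Gamma$. By Carathéodory's theorem, $\bar\delta$ is a convex combination of at most $n+1$ vectors $\delta\in\Delta(\Gamma)$, all of which vanish on $x^*$. For $i\notin x^*$, we have $c_i+d_i\bar\delta_i\ge m+\theta w_i$. Hence, for all $z\in P$,
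$$F_0(z;x^*,\bar\delta)=\sum_{i\notin x^*}(c_i+d_i\bar\delta_i)z_i-\sum_{i\in x^*}u_i(1-z_i)\ge\theta E(z).\tag{11}$$

Let $\mathcal A=\{x\in\mathcal X:\theta E(x)<\mathrm{OPT}\}$. By (1) and (11), every $x\notin\mathcal A$ has value at least $\mathrm{OPT}$ in one of the scenarios $(x^*,\delta)$ above. Adding one scenario for each $x\in\mathcal A$ gives $K\le n+1+|\mathcal A|$.

To bound $B$, branch on single variables until each node is infeasible or has bound at least $\mathrm{OPT}$. Every node is a face of $P$. By (4) and (11), each inner node has a vertex in $\mathcal A$. A point of $\mathcal A$ lies in at most $n$ inner nodes, so $B\le n|\mathcal A|+1$.

If $\mathrm{OPT}=0$, then $\mathcal A$ is empty. Otherwise, for any $\mu>0$,
$$|\mathcal A|\le e^{\mu\mathrm{OPT}/\theta}\prod_i(1+e^{-\mu w_i})\le\exp\Big(\frac{\mu\,\mathrm{OPT}}\theta+\frac{2n}\mu+o(n)\Big).$$
Here we used that $\sum_ie^{-\mu w_i}=\int_0^\infty\mu e^{-\mu\omega}\,|\{i:w_i\le\omega\}|\,d\omega\le2n/\mu+o(n)$, uniformly in $\mu$. The choice $\mu=\sqrt{n/\mathrm{OPT}}$ gives the claim. ∎

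**Theorem 15.** *Consider equidistributed instances with $\Gamma/n\to\gamma\in(0,1]$. The following hold for large $n$, uniformly in $\Gamma'$.*

1. *If $\gamma<1/4$, then $\ln K=\Theta(n)$ and $\ln B=\Theta(n)$. Moreover, there is a constant $\zeta>0$ such that even $K(\mathrm{OPT}-\zeta n)$ and $B(\mathrm{OPT}-\zeta n)$ are at least $e^{\zeta n}$.*
2. *If $\gamma>1/4$, then $\ln K$ and $\ln B$ are both $\Theta([\Gamma^*-\Gamma']_+)+o(n)$. The lower bound also holds for $\gamma=1/4$.*

*Proof.* Let $\gamma<1/4$, and take $\lambda$ from Lemma 12. If $D\le\lambda n$, that lemma gives $\min_P\varphi\le\mathrm{OPT}-\Omega(n)$. If $D>\lambda n$, then $\mathrm{OPT}=\Omega(n)$ by Theorem 9, and Lemma 11 gives the same conclusion. The first claim follows from (5) and $K,B\le2^n$.

The upper bound in the second claim follows from Lemma 14 and Theorem 9. For the lower bound, suppose first that $D>\varepsilon_1n$. Then Theorem 9, Lemma 11 and (5) give $\ln K,\ln B=\Omega(n)$. For $\varepsilon n\le D\le\varepsilon_1n$, Lemma 13 applies. Thus there is a constant $\zeta>0$ such that $\ln K,\ln B\ge\zeta(D-\varepsilon n)$ for every fixed $\varepsilon>0$ and all large $n$, which is the required bound. ∎

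Both methods can be given the valid inequality that the objective is non-negative. This makes the lower bound trivial to prove when $\Gamma'\ge\Gamma^*$, but it leaves $K$ and $B$ unchanged whenever $\mathrm{OPT}>0$. With this inequality and $\gamma<1/4$, lowering the balancing budget by a single unit, from $\lceil\Gamma^*\rceil$ to $\lceil\Gamma^*\rceil-1$, takes the number of required scenarios from zero to $e^{\Omega(n)}$.

## 5 Comparison with Experiments

The selection instances in [GH21] have base costs in $\{1,\dots,100\}$ and deviations in $\{0,\dots,99\}$. After scaling, our model is the continuous version of this distribution. Our theorems do not cover a grid of fixed resolution, and the constants in our exponents are too small to predict running times. The comparison is therefore qualitative.

For $\Gamma=n/5$ and $\Gamma'=n/10$, the share of instances with zero regret is reported to remain roughly constant for $20\le n\le200$. By Lemma 10, these budgets lie just below the threshold: $\tau(1/5)$ is larger than $0.104$ and at most $\tau(1/4)\approx0.1075$. In the continuous model, Theorem 9 thus shows that this share tends to zero. However, the asymptotic deficit $(\tau(1/5)-1/10)n$ is less than two budget units for all $n\le200$. This suggests that the nearly constant share is an effect of the instance size.

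These experiments also fall under the first case of Theorem 15. For $80\le n\le120$, the iterative method solved most instances with zero regret and none with positive regret. This agrees with the jump at the threshold described above.

## 6 Conclusions

We studied balanced regret for selecting half of the items under uniformly distributed data, with an adversarial budget proportional to $n$. A balancing budget of about $0.1075\,n$ is asymptotically enough to make the worst-case solution optimal, and the exact fraction needed is $\tau(\gamma)$. Below this threshold, the effort of proving optimality by scenario generation or branch-and-bound grows exponentially in the missing budget if $\gamma>1/4$, up to a factor $e^{o(n)}$. If $\gamma<1/4$, it is immediately exponential in $n$.

These lower bounds concern the two solution methods, and do not show that random instances are hard for every algorithm. They do not cover branching on the dual variables $\kappa$ and $\pi$, or cutting planes that involve them, which makes both natural directions for faster methods. Our upper bound shows that a small scenario set exists, but it is open whether the iterative method finds one. A matching upper bound for $\gamma=1/4$ is open as well.
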